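# Representing the Entire Nondominated Set in Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

Abstract- **We study how to cover the whole nondominated set of a multiobjective linear program (MOLP) by well separated nondominated points. The feasible set is assumed compact and the number $p$ of objectives fixed. We propose a method that needs no assumption on the nondominated faces. For a given uniformity level $\delta$, its coverage error is at most $\delta$ in the maximum norm, or $(1+\gamma)\delta$ in the Euclidean norm for any fixed $\gamma>0$. For $p\ge3$ no ratio below one can be guaranteed. The number of linear programs solved is at most linear in the size of a smallest representation plus the size of the unbounded part of the upper image. For $p\le3$, and for almost all objective matrices when $p\ge4$, the number of subproblems plus reported points is optimal up to a constant factor. This optimality holds separately for each nondominated set, among methods that access the problem through convex subproblems in objective space.**

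## 1 Introduction

An MOLP with conflicting objectives usually has infinitely many nondominated points, of which a decision maker can inspect only a few. The points shown should be nondominated and clearly different from each other, and no part of the nondominated set should be far from all of them.

Shao and Ehrgott [13] introduce the revised normal boundary intersection (NBI) method for this task. Their Theorem 8 states that reference points at distance $\delta$ give uniformity level $\delta$ and coverage error $\sqrt p\,\delta/2$, provided that all maximal nondominated faces have dimension $p-1$. As we show below, a further hypothesis is needed. The journal version [14] requires the faces to be wide and gives the bound $\sqrt p\,\delta$.

We remove both hypotheses and replace the factor $\sqrt p$ by $1+\gamma$, or by $1$ in the maximum norm. Such quality was previously available through complete knowledge of the efficient set or through nonconvex subproblems. We obtain it with linear programs (LPs), computing exactly only the unbounded facets of the upper image. After that, two LPs decide whether any given box contains a nondominated point. We also prove a lower bound on the number of convex subproblems. For $p\le3$ or generic objectives, it shows that the cost of the first step cannot be avoided.

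Sections 2 and 3 recall the quality measures and the existing methods, and show which guarantees are impossible. Section 4 presents the method, its analysis (Theorem 9) and the lower bound (Theorem 10). Section 5 gives two examples.

## 2 Discrete Representations of Sets

We use the attributes coverage, uniformity and cardinality of Sayin [11]. Distances are measured in the Euclidean norm or in the maximum norm.

**Definition 1.** Let $Z\subset\mathbb R^p$ be compact. A finite set $R\subseteq Z$ is an *$\epsilon$-representation* of $Z$ if every point of $Z$ is within distance $\epsilon$ of a point of $R$. It is *$\delta$-uniform* if distinct points of $R$ have distance at least $\delta$.

Below, $Z$ is the nondominated set. We write $N(\epsilon)$ for the least cardinality of an $\epsilon$-representation in the maximum norm. A Euclidean $\epsilon$-representation is also one in the maximum norm, so it has at least $N(\epsilon)$ points. Split each ball of radius $2\delta$ into $4^p$ cubes of side $\delta$, and choose a point of $Z$ in each cube that has one. This gives

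$$N(\delta)\le4^pN(2\delta).\tag{1}$$

## 3 Existing Methods

### 3.1 Preliminaries

We consider the MOLP

$$\min\{Cx:x\in X\},\tag{2}$$

where $X$ is a nonempty polytope and $C$ has $p\ge2$ rows. Let $Y=CX$. A point $y\in Y$ is nondominated if no other $z\in Y$ satisfies $z\le y$. The set of these points is $Y_N$. The unit vectors are $e^1,\dots,e^p$, and $e$ is their sum. The following facts are standard, see [5].

**Theorem 2.** *A point $\bar y\in Y$ is nondominated if and only if it minimizes $\langle\lambda,y\rangle$ over $Y$ for some $\lambda>0$. This holds if and only if $\bar y$ is optimal for*

$$\min\{\langle e,y\rangle:y\le\bar y,\ y\in Y\}.\tag{3}$$

The *upper image* is $P=Y+\mathbb R^p_\ge=Y_N+\mathbb R^p_\ge$. Its minimal points are the points of $Y_N$. Its facet inequalities have the form $\langle\lambda,y\rangle\ge\beta$ with $\lambda\ge0$. The face exposed by $\lambda\ge0$ is bounded exactly when $\lambda>0$. Hence $Y_N$ is the union of the bounded faces of $P$. It is connected, because the vertices and bounded edges of a pointed polyhedron form a connected graph. A *ridge* is a face of dimension $p-2$, and lies in exactly two facets.

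**Definition 3.** A *wall* is an unbounded facet of $P$. If $W$ is the union of the walls, the *rim* is $\Gamma=W\cap Y_N$. Let

- $w$ be the number of walls,
- $u$ the number of unbounded edges of $P$,
- $v$ the number of vertices of $P$ that lie on walls,
- $r$ the number of ridges shared by a wall and a bounded facet.

We put $K=v+w+r$ and $U=u+w$.

Thus $\partial P=W\cup Y_N$, and $\Gamma$ is the union of the bounded faces of the walls. Both $K$ and $U$ depend only on $Y_N$.

Let $P^k$ be the projection of $P$ that deletes coordinate $k$. It is the upper image of the problem without objective $k$. Its vertices correspond to the unbounded edges of $P$ with direction $e^k$, and its facets to the walls with $\lambda_k=0$. So $U$ measures the size of the subproblems with $p-1$ objectives.

### 3.2 Survey of Existing Methods

Global shooting [3] and NBI [4] solve one subproblem per reference point. The former does not control uniformity, and the latter can miss parts of $Y_N$.

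Sayin [12] starts from known efficient faces and repeatedly adds a worst represented point. As in farthest point clustering [8], such a rule yields a coverage error no larger than the uniformity level. All vertices and facets of $P$ can be found by inner approximation, with one oracle call for each of them, see Csirmaz [15]. Our first step restricts that algorithm to the walls.

Kirlik and Sayin [9] do not need the faces. They search a given region for a nondominated point by solving a bilevel program. Our box test answers this question for MOLPs with two LPs, once the rim is known.

The idea of treating the boundary first is also known. Ehrgott and Tenfelde-Podehl [6] obtain nadir values from the subproblems with $p-1$ objectives. Mueller-Gritschneder, Graeb and Schlichtmann [10] sample subproblems with fewer objectives before filling in the interior. To our knowledge, the exact box test and the bounds on the number of subproblems below are new.

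### 3.3 The Revised NBI Method

The method of [13] takes the supporting hyperplane of $P$ with normal $e$. The part of it below the anti-ideal point is a regular simplex, on which a lattice of reference points is placed. For each reference point $q$ it solves

$$\min\{t:q+te\in Y,\ t\ge0\}\tag{4}$$

and keeps the resulting point if it passes test (3). The analysis rests on the fact that the angle $\theta$ between $e$ and a nonnegative normal satisfies $\cos\theta\ge1/\sqrt p$.

### 3.4 The Limitation of the Dimension Hypothesis

Let $\Delta=\operatorname{conv}\{e^1,\dots,e^p\}$ and $Y=\operatorname{conv}(\eta\Delta\cup\{e\})$ with $0<\eta<1$. Then $Y_N=\eta\Delta$ is one face of dimension $p-1$, and the reference simplex is centred on the line $\mathbb Re$. Use barycentric increments $1/m$, where $p$ does not divide $m$. The reference points then stay away from that line as $\eta\to0$, so for small $\eta$ the method finds no nondominated point. The dimension hypothesis alone therefore does not give the coverage bound of [13].

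For $p=3$ the ratio $\sqrt3/2$ stated there cannot be guaranteed by any method.

**Proposition 4.** *Let $p\ge3$ and $\rho<1$, and use either norm. There are an MOLP whose maximal nondominated faces all have dimension $p-1$, and a number $\delta>0$, such that $Y_N$ has no $\delta$-uniform $\rho\delta$-representation.*

*Proof.* For $0\le\theta\le\pi/2$ let

$$a(\theta)=(1-\cos\theta,\sin\theta,0),\qquad b(\theta)=(1-\cos\theta,0,\sin\theta),$$

padded with zeros if $p>3$. Let $Z$ be the union of these two arcs. We have $\|a(\theta)-b(\theta')\|_2^2=2-2\cos\theta\cos\theta'$. So $Z$ has diameter $D=\sqrt2$, and each of its points has distance $D$ from one of the ends $a(\pi/2)$, $b(\pi/2)$. The same holds in the maximum norm with $D=1$.

Put $\theta_j=j\pi/(2m)$ for $0\le j\le m$. Let $c>0$ be the least increment of the sequences $1-\cos\theta_j$ and $\sin\theta_j$. Choose $0<\sigma<c$, put $h_j=\sum_{i=1}^j\sigma^i$, and let $Y$ be the convex hull of the points

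$$a^j=a(\theta_j)-h_je^3,\qquad b^j=b(\theta_j)-h_je^2.$$

For $\lambda>0$ the increments $d_j=\langle\lambda,a^j-a^{j-1}\rangle$ satisfy

$$c(\lambda_1+\lambda_2)-\sigma^j\lambda_3\le d_j\le\lambda_1+\lambda_2-\sigma^j\lambda_3.$$

Hence $d_j\ge0$ implies $d_{j+1}\ge(c-\sigma)(\lambda_1+\lambda_2)>0$. Also, $d_1\le0$ implies $\lambda_2<\lambda_3$. The same statements hold for the points $b^j$ with indices 2 and 3 exchanged.

Thus $\langle\lambda,\cdot\rangle$ increases strictly along at least one of the two sequences, which both start at the origin. On the other it is minimal at one point or at two consecutive points. By Theorem 2, $Y_N$ lies on the polygonal path through these points. It contains $a^m$ and $b^m$, the unique minimizers of $y_3$ and $y_2$.

Now let $Y'=Y+\eta\Delta$. By Theorem 2, $Y'_N\subseteq Y_N+\eta\Delta$, and every point of $Y_N$ is within $\eta$ of $Y'_N$. A bounded face $G$ of the upper image of $Y'$ contains a point $y+\eta e^k$ with $y\in Y$. If a wall with normal $\mu$ contains $G$, then $e^k$ minimizes $\langle\mu,\cdot\rangle$ on $\Delta$, so $\mu_k=0$. If all facets containing $G$ were walls, their intersection $G$ would therefore contain a ray with direction $e^k$. So $G$ lies in a bounded facet, and $Y'$ satisfies the dimension hypothesis.

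Given $\xi>0$, choose $m$ large and then $\sigma,\eta$ small. Then $Y'_N$ lies within $\xi$ of $Z$ and has points within $\xi$ of both ends. For $\delta=D+3\xi$, a $\delta$-uniform representation is a single point, and its coverage error is at least $D-2\xi$. This exceeds $\rho\delta$ for small $\xi$. ∎

## 4 The Rim Method

A fixed lattice of rays can miss narrow parts of $Y_N$. The rim tells us where these parts are. Our method computes the rim, uses it to test boxes for nondominated points, and then selects the representation. Its parameters are $\delta>0$ and, for the Euclidean norm, $0<\gamma\le1$.

**Computing the Rim.** For $\lambda,\mu\ge0$, let $\operatorname{lex}(\lambda,\mu)$ be the point obtained by minimizing

$$\langle\lambda,y\rangle,\ \langle\mu,y\rangle,\ y_1,\dots,y_p$$

successively over $Y$. This takes at most $p+2$ LPs. The same minimization over $P$ ends in a vertex of $P$, which lies in $Y$. So $\operatorname{lex}(\lambda,\mu)$ is that vertex.

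We keep a set $S$ of vertices of $P$ and the polyhedron $Q=\operatorname{conv}S+\mathbb R^p_\ge$. Initially $S=\{\operatorname{lex}(e^1,0)\}$.

1. While $Q$ has a wall whose inequality $\langle\lambda,y\rangle\ge\beta$ is unconfirmed, compute $z=\operatorname{lex}(\lambda,0)$. If $\langle\lambda,z\rangle<\beta$, add $z$ to $S$. Otherwise confirm the inequality.
2. Consider the ridges $E$ of $Q$ shared by a wall, with normal $\lambda$, and a bounded facet $\langle\mu,y\rangle\ge\beta$. While there is one with unconfirmed affine hull, compute $z=\operatorname{lex}(\lambda,\mu)$. If $\langle\mu,z\rangle<\beta$, add $z$ to $S$. Otherwise confirm $\operatorname{aff}E$.

**Lemma 5.** *This procedure solves at most $(p+2)K$ LPs. At its end $Q$ and $P$ have the same walls, so $W$ and $\Gamma$ are known.*

*Proof.* Each point put into $S$ is a new vertex on an unbounded proper face of $P$, and hence on a wall. There are at most $v$ such points. An inequality confirmed in Step 1 is valid for $P$ and tight on an unbounded subset of dimension $p-1$, so it defines a wall of $P$. There are at most $w$ such confirmations.

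The cylinder $Q+\mathbb Re^k$ is described irredundantly by the facet inequalities of $Q$ with $\lambda_k=0$, and likewise for $P$. After Step 1 these inequalities of $Q$ are valid for $P\supseteq Q$. Hence $Q+\mathbb Re^k=P+\mathbb Re^k$ for all $k$. The walls of $Q$ and of $P$ thus span the same hyperplanes, and this remains true when $S$ grows.

Suppose Step 2 confirms $\operatorname{aff}E$, and let $H$ be the hyperplane of the wall containing $E$. Then $\operatorname{aff}E$ supports $P\cap H$ within $H$, so $P\cap\operatorname{aff}E$ is a ridge of $P$. Its second facet is bounded, since otherwise $E$ would lie in two walls of $Q$ as well as in a bounded facet. Hence Step 2 makes at most $r$ confirmations, and lex is called at most $K$ times in total.

At the end, a wall $Q\cap H$ is described within $H$ by the inequalities of the adjacent facets of $Q$. Those of walls hold on $P$ by Step 1. Those of bounded facets hold on $P\cap H$ by Step 2. Therefore $P\cap H=Q\cap H$. ∎

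**Testing a Box.** Let $B=\{y:a\le y\le b\}$, where $a\le b$ and sides of length zero are allowed. If $B$ meets $\Gamma$, we return a point of $B\cap\Gamma$. Otherwise we solve

$$\min\{t:a+t(b-a)\in Y,\ 0\le t\le1\}\tag{5}$$

and apply test (3) to the resulting point. If (5) is infeasible or the point is dominated, we report that $B\cap Y_N$ is empty. For a cube, (5) is subproblem (4) restricted to the diagonal.

**Lemma 6.** *If $B\cap\Gamma=\emptyset$ and $B\cap Y_N\ne\emptyset$, then (5) is feasible and yields a point of $B\cap Y_N$.*

*Proof.* Let $y\in B\cap Y_N$. If $a\in P$, then $a\le y$ forces $a=y$, and $t=0$ is optimal.

Assume $a\notin P$. For $z\in B\cap P$, the first point of $P$ on the segment from $a$ to $z$ is $f(z)=a+t(z)(z-a)$, where

$$t(z)=\max\frac{\beta-\langle\lambda,a\rangle}{\langle\lambda,z-a\rangle}.$$

The maximum is over the facet inequalities violated by $a$. The denominators are positive, so $f$ is a continuous map from $B\cap P$ to $B\cap\partial P$. Since $f(y)\le y$, we have $f(y)=y$. Since $b\ge y$, we have $b\in P$.

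The image under $f$ of the segment from $y$ to $b$ is connected. It is covered by the closed sets $Y_N$ and $W$, which have no common point in $B$. It contains $y$, so it lies in $Y_N$. Thus $f(b)\in Y_N\subseteq Y$, and $f(b)$ is the point found by (5). ∎

**Selecting the Points.** Take a grid of closed cubes of side $s$, where $s=\gamma\delta/\sqrt p$ for the Euclidean norm and $s=\delta/2$ for the maximum norm. Call a cube *occupied* if it meets $Y_N$. Start with a cube containing a known nondominated point. Whenever an occupied cube is found, test all untested cubes that touch it. Since $Y_N$ is connected, this finds every occupied cube, together with a nondominated point in it.

Now start with $R=\emptyset$ and process each occupied cube $B$ once.

- For the Euclidean norm, add the point found in $B$ if its distance from every point of $R$ is at least $\delta$.
- For the maximum norm, remove from $B$ the open balls of radius $\delta$ around the points of $R$. Write the remainder as a union of closed boxes and test them. If nondominated points are found, add one of them.

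### 4.1 Analysis of the Representation

In both cases $R\subseteq Y_N$ is $\delta$-uniform by construction.

In the Euclidean case each $y\in Y_N$ is within $\gamma\delta$ of the point found in its cube, and that point is within $\delta$ of $R$. The coverage error is at most $(1+\gamma)\delta$.

In the maximum norm, if no point is added for $B$, then $B\cap Y_N$ is already covered, because the box test is exact. If a point is added, it covers all of $B$. The coverage error is at most $\delta$.

Next we count the box tests. A ball of radius $\delta$ in the maximum norm meets at most $(2\delta/s+2)^p$ grid cubes. So the number $M$ of occupied cubes satisfies

$$|R|\le M\le(2\delta/s+2)^pN(\delta).\tag{6}$$

Finding them takes at most $3^pM$ tests.

In the maximum norm there are further tests. The centres of the balls that meet $B$ lie in a cube of side $5\delta/2$. That cube splits into $3^p$ cubes of side less than $\delta$, so there are at most $3^p$ such centres. The facets of these balls divide each side of $B$ into at most $4\cdot3^p+3$ points and open intervals. Each product of such pieces lies inside or outside each open ball. The remainder of $B$ is closed, so it is the union of the closures of the uncovered products. Hence at most $(4\cdot3^p+3)^p$ boxes are tested for $B$.

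Altogether there are $O(N(\delta))$ box tests, each using at most two LPs. Here and below, constants depend only on $p$ and $\gamma$. The next two lemmas give cases in which the cost $K$ of the rim can be replaced by $U$.

Call the MOLP *regular* if every wall has the form

$$G+\operatorname{cone}\{e^k:k\notin I\},\tag{7}$$

where $I$ is the support of its normal and $G$ is a polytope of dimension at most $|I|-1$. This property depends only on $Y_N$. It always holds for $p=2$.

**Lemma 7.** *A regular MOLP satisfies $K\le2U$. For every polytope $X$, the MOLP is regular for all $C$ outside a set of measure zero.*

*Proof.* A wall has dimension $p-1$. So the sum in (7) is direct, and the wall is affinely a product of $G$ and an orthant of positive dimension. Each of its vertices starts an unbounded edge, which gives $v\le u$. Its bounded faces lie in $G$, so it contains at most one bounded ridge. This gives $r\le w$.

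Outside finitely many proper algebraic sets of matrices, the following holds for every face of $X$, with direction space $L$, and every index set $I$: the rows of $C$ in $I$ have rank $\min\{|I|,\dim L\}$ on $L$.

Consider a wall whose normal $\lambda$ has support $I$. Let $F$ be the face of $X$ that minimizes $\langle\lambda,Cx\rangle$, and let $L$ be its direction space. The wall equals (7) with $G=CF$. Since $\lambda^TC$ vanishes on $L$, the rank above is less than $|I|$. Hence $\dim G\le\dim L\le|I|-1$. ∎

**Lemma 8.** *Let $p=3$. For every MOLP, the computation of the rim can be replaced by $O(u)$ LPs, after which each box test takes $O(1)$ LPs.*

*Proof.* The nondominated set $T_k$ of $P^k\subset\mathbb R^2$ is a polygonal chain, monotone in both coordinates. The dichotomic method [2] computes such a chain with a number of LPs linear in its number of vertices. For all three chains this is $O(u)$.

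For $c\in P^k$, let $\tau_k(c)$ be the least value of $y_k$ among the points of $P$ that project to $c$. This function is convex, piecewise linear and continuous. We compute its value at each vertex of $T_k$ and a minimizer on each edge, with one LP each. Let $L_k\subseteq Y_N$ be its graph over $T_k$.

Let $M_k$ be the set of nondominated points at which $y_k$ is minimal. It is the nondominated set of a biobjective problem. The rim of that problem consists of its two lexicographic minima, which we compute.

A point of $\Gamma$ lies on a wall. If the normal vanishes only in coordinate $k$, the point is in $L_k$. Otherwise the normal is a multiple of some $e^k$, and the point is in $M_k$. So $\Gamma$ is contained in these six subsets of $Y_N$. By Lemma 6 it suffices to search each of them for a point of $B$ with $O(1)$ LPs.

For $M_k$, apply the two-dimensional box test in the plane on which $y_k$ is minimal.

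For $L_k$, the projection of $B$ meets $T_k$ in a subchain, possibly empty or a point. It consists of whole edges and at most two partial edges. With six more LPs, we know on every piece a minimizer $c$ of $\tau_k$ and an endpoint $c'$ at which $\tau_k$ is maximal. Then $B$ meets $L_k$ if and only if, for some piece, there is a number

$$t\in[\tau_k(c),\tau_k(c')]\cap[a_k,b_k].$$

In that case, maximize $\alpha\in[0,1]$ subject to $\tau_k(c+\alpha(c'-c))\le t$. This is one LP. At the optimum the value of $\tau_k$ equals $t$, by continuity and because $\tau_k(c')\ge t$. This gives a point of $B\cap L_k$. ∎

Together, the analysis above and Lemmas 5–8 prove our main result.

**Theorem 9.** *Let $\delta>0$ and $0<\gamma\le1$. For every MOLP (2), the rim method computes a $\delta$-uniform $\delta$-representation of $Y_N$ in the maximum norm. Its Euclidean version computes a $\delta$-uniform $(1+\gamma)\delta$-representation. In both cases $|R|=O(N(\delta))$, and the number of LPs solved over $X$ is*

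$$O(K+N(\delta)).$$

*If the MOLP is regular, or if $p\le3$ (using Lemma 8 for $p=3$), this number is*

$$O(U+N(\delta)).$$

*The constants depend only on $p$ and $\gamma$.*

All remaining work is geometry in $\mathbb R^p$ and does not involve $X$. By Proposition 4, the ratio $1$ is best possible for $p\ge3$, and the Euclidean ratio is best possible up to $\gamma$.

The rim also gives a simple repair of the revised NBI method itself. Let $\pi$ be the orthogonal projection onto $e^\perp$. It maps $\partial P$ bijectively onto $e^\perp$. The inverse is piecewise linear, and the angle estimate of Section 3.3 shows that it is $\sqrt p$-Lipschitz. After Lemma 5 we know the set

$$\pi(Y_N)=\pi(\Gamma)\cup\bigl(e^\perp\setminus\pi(W)\bigr).$$

Take a maximal $\delta$-uniform subset of it as reference points, and solve (4) with $t$ unrestricted. Every LP returns a nondominated point, and these points form a Euclidean $\delta$-uniform $\sqrt p\,\delta$-representation.

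For $p=2$, the set $\pi(Y_N)$ is a segment, say of length $\ell$. A centred row of $\lfloor\ell/\delta\rfloor+1$ points with spacing $\delta$ covers it within $\delta/2$. This gives the coverage error $\sqrt2\,\delta/2$ stated in [13].

### 4.2 A Lower Bound on the Number of Subproblems

A *convex subproblem* is $\min\{\varphi(y):y\in Y\}$, where $\varphi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. This includes weighted sums, constraint and Chebyshev scalarizations, Euclidean projections, and all LPs of the rim method.

A *solver* returns a minimizer, or reports that $\varphi=+\infty$ on $Y$. It also returns dual information, namely finitely many inequalities valid for $Y$ on whose solution set $\varphi$ has the same infimum.

We consider methods that learn about the MOLP only through such answers. They may choose subproblems adaptively and do any amount of other computation. They must be correct for every MOLP and every solver. In the spirit of instance optimality [1], we bound their work separately for each nondominated set.

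**Theorem 10.** *Let $Y_N$ be the nondominated set of any MOLP (2), and let $\epsilon>0$. There are an MOLP with the same nondominated set and a solver for which every such method for computing $\epsilon$-representations solves at least $U/(2p)$ subproblems. A randomized method that is correct with probability at least $2/3$ solves at least $U/(6p)$ in expectation.*

*Proof.* It suffices to treat the maximum norm. Choose $\hat y$ with $\hat y_k>\epsilon+\max\{y_k:y\in Y_N\}$ for all $k$. Let

$$Y^0=\{y\in P:y\le\hat y\},$$

and take $X=Y^0$ with $C$ the identity. The nondominated set is $Y_N$, and each wall of $P$ defines a facet of $Y^0$.

If a subproblem has value $\varphi^*$, the convex set $\{\varphi<\varphi^*\}$ misses $Y^0$. By Helly's theorem it already misses the intersection of at most $p$ facet halfspaces of $Y^0$. Our solver reports these inequalities.

Say that an answer *touches* a wall if it reports its inequality, and touches an unbounded edge if its minimizer lies on that edge. An answer touches at most $p$ walls. It touches at most $p$ unbounded edges, one for each direction $e^k$. We show that a deterministic method must touch all walls and all unbounded edges.

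Suppose a wall $\langle\lambda,y\rangle\ge\beta$ with $\lambda_k=0$ is untouched. The corresponding facet of $Y^0$ has relative interior points with $k$th coordinate arbitrarily close to $\hat y_k$. Move such a point slightly outward. We get a point $y^*$ that violates only this facet inequality and has distance greater than $\epsilon$ from $Y_N$. All answers remain valid for

$$Y^*=\operatorname{conv}(Y^0\cup\{y^*\}),$$

because $Y^*$ contains the reported points and satisfies the reported inequalities.

Suppose instead that an edge $z+\mathbb R_\ge e^k$, exposed by $\lambda\ge0$, is untouched. Let $y^*$ be its point with $y^*_k=\hat y_k$, and put

$$Y^*=\{y\in Y^0:\langle\lambda,y-z\rangle\ge\eta(\hat y_k-y_k)\}.$$

Each reported point satisfies $\langle\lambda,y-z\rangle>0$. So for small $\eta>0$ all of them lie in $Y^*\subseteq Y^0$, and again all answers remain valid.

In both cases $y^*$ is the unique minimizer of $\langle\lambda,\cdot\rangle$ on $Y^*$, so it is nondominated in $Y^*$. Let the solver for $Y^*$ repeat the answer for $Y^0$ whenever that answer is valid. The method then returns the same set $R\subseteq Y_N$ for both problems. This set does not cover $y^*$, a contradiction.

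For a randomized method, fix a wall or an edge and run the method on $Y^0$ and $Y^*$ with the same random choices. With probability at least $1/3$ both runs are correct, and then they differ. If the wall is untouched, the runs agree. For an edge, the probability that it is untouched and the runs differ tends to zero with $\eta$. So each wall and edge is touched with probability at least $1/3$. Summing over them gives the bound. ∎

Define the *effort* of a method as the number of subproblems solved plus the number of points reported. Theorems 9 and 10, together with (1), give the following.

**Corollary 11.** *Let $Y_N$ be the nondominated set of an MOLP that is regular or has $p\le3$, and let $\delta>0$. The rim method has effort $O(U+N(\delta))$ on every MOLP with this nondominated set. On one of these MOLPs, every method of the above kind with coverage error at most $2\delta$ has effort $\Omega(U+N(\delta))$, even without a uniformity requirement.*

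## 5 Examples

**Many faces and a small rim.** Let $Z$ be any finite set of points with $0<y<e$ on the sphere $\|y-e\|_2^2=p-1$, and let $Y=\operatorname{conv}(\Delta\cup Z)$. Each $z\in Z$ is a nondominated vertex, exposed by $e-z$. Complete enumeration must find all of them.

However, every $P^k$ is the nonnegative orthant, so the walls are those of $\Delta+\mathbb R^p_\ge$. Hence $K\le3p$. The rim method solves $O(N(\delta))$ LPs, a number that is bounded independently of $Z$.

**A nonregular problem with four objectives.** This example shows that $K$ cannot always be replaced by $U$ when $p=4$. Let $x_i=i/m$ for $0\le i\le m$ and $s_j=j/n$ for $0\le j\le n$. Let $Y$ be the convex hull of the points

$$y^{ij}=(x_i,(1-x_i)^2,0,0)+(s_j,0,-s_j,s_j^2).$$

Let $g$ and $h$ be the piecewise linear interpolants of $s^2$ at the $s_j$ and of $(1-x)^2$ at the $x_i$. As $Y$ is a sum of two polygons, every nondominated point satisfies $y_4=g(-y_3)$ and $y_2=h(y_1+y_3)$. Thus $P$ has no bounded facet, and $r=0$.

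The vertices of $P^1,P^2,P^3,P^4$ come only from $i=m$, $i=0$, $j=0$ and $j\in\{0,n\}$, respectively. So $u=O(m+n)$. Euler's formula for these three-dimensional polyhedra gives $w=O(m+n)$. Hence $U=O(m+n)$ and $K=O(mn)$.

Put $\epsilon=1/(4n^2)$ and form $Y^0$ as in Theorem 10. For $0<i<m$, the vector $\lambda^i=(2-2x_i,1,2-2x_i,0)$ attains its minimum $\beta_i$ over $P$ on the face

$$F_i=\operatorname{conv}\{y^{i0},\dots,y^{in}\}+\mathbb R_\ge e^4.$$

For $0<j<n$ let $F_{ij}=\{y\in F_i:s_{j-1}<-y_3<s_{j+1}\}$. Suppose a deterministic method receives no point of $F_{ij}$. Let $\ell_j$ be the affine function that agrees with $s^2$ at $s_{j-1}$ and $s_{j+1}$. Add to $Y^0$ the constraint

$$\langle\lambda^i,y\rangle-\beta_i\ge\eta\bigl(\ell_j(-y_3)-y_4\bigr).$$

It holds on $F_i\setminus F_{ij}$ by convexity of $g$. For small $\eta>0$ it also holds at the reported points outside $F_i$. So all answers remain valid.

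The constraint has the positive normal $\lambda^i+\eta(0,0,2s_j,1)$ and is tight at the midpoint $z$ of $y^{i,j-1}$ and $y^{i,j+1}$. Hence $z$ is nondominated in the new problem. But $z_4-g(-z_3)=1/n^2$, and $g$ is 2-Lipschitz. So $z$ has distance at least $1/(3n^2)>\epsilon$ from $Y_N$, and the method fails.

A point lies in at most two of the sets $F_{ij}$. Therefore at least $(m-1)(n-1)/2$ subproblems are needed. For $m=n^8$ this is of order $n^9$, whereas $U+N(\epsilon)=O(n^8)$ because $Y\subset[-1,2]^4$. On this family the general bound $O(K+N(\epsilon))$ has the right order.

## 6 Conclusion

We have given an LP based method that represents the entire nondominated set of any MOLP with compact feasible set, without hypotheses on the dimension or width of its faces. For $p\ge3$ its ratio of coverage error to uniformity level is best possible in the maximum norm, and within $\gamma$ of best possible in the Euclidean norm. For regular problems and for all problems with $p\le3$, its effort is optimal up to a constant factor for each nondominated set, in the model of Section 4.2.

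The constants grow quickly with $p$, and the method has not been tested numerically. Two questions remain open. One is the optimal effort for each nonregular problem with $p\ge4$. The other is whether $\gamma$ can be removed at the same cost.
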